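# Competing with the Best Blend of Estimators in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation offers many estimators, and their biases are unknown. Tucker & Lee (2021) select among $M$ ordered estimators within a factor $3+\sqrt6$ of the best single error bound, given confidence bounds that hold for all $M$ at once. We give a procedure that competes with the best *convex combination* of the estimators, whose bound can be smaller by a factor of order $\sqrt M$. The estimators may be correlated, and the constant on the bias is $1+\epsilon$. The union bound depends on the number of scales of the confidence widths rather than on $M$. For sub-Gaussian estimators, lower bounds show that all leading constants are optimal.

## 1. Introduction

Off-policy evaluation estimates the value of a policy from data collected by another one. Its estimators trade bias against variance in different ways, and the bias usually cannot be measured. Su et al. (2020) addressed this with SLOPE, a selection rule with an oracle inequality. Tucker & Lee (2021) removed one of its assumptions and reduced its constant.

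Two losses remain in their theorem. The oracle is a single estimator, although a weighted average can be far more accurate. Also, the confidence bounds must be simultaneous, which usually costs a union bound over the whole family. Weighted averages, which we call *blends*, are used in practice (Thomas & Brunskill, 2016; Nie et al., 2024; Jeunen, 2025). But a confidence bound that is uniform over all blends can be wider by a factor of order $\sqrt M$, which cancels the gain.

We remove both losses. Our main tool is a set of blends, with a bounded number per scale, that contains a nearly optimal blend for *every* nondecreasing bias profile. Its size per scale depends on neither $M$ nor the covariance. We also give a simple variant with a small explicit constant, and we prove matching lower bounds. The paper is theoretical and reports no experiments.

## 2. Background

We observe estimates $\hat\theta_1,\dots,\hat\theta_M$ of a real number $\theta^*$. Write

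$$\bar\theta_i=\mathbb E\hat\theta_i,\qquad \mathrm{BIAS}(i)=|\bar\theta_i-\theta^*|,\qquad \mathrm{DEV}(i)=|\hat\theta_i-\bar\theta_i|.$$

The nondecreasing profile $B(i)=\max_{j\le i}\mathrm{BIAS}(j)$ is unknown.

### 2.1. SLOPE and SLOPE++

Both procedures follow Lepski's principle (Lepskii, 1991). Suppose that $\mathrm{CNF}(1)\ge\dots\ge\mathrm{CNF}(M)$ and that, with probability at least $1-\delta$, $\mathrm{DEV}(i)\le\mathrm{CNF}(i)$ for all $i$. Theorem 1 of Tucker & Lee (2021) states that, with the same probability, the index $\hat i$ chosen by SLOPE++ satisfies

$$|\hat\theta_{\hat i}-\theta^*|\le(3+\sqrt6)\min_i\big(B(i)+\mathrm{CNF}(i)\big).\tag{1}$$

### 2.2. Blends

A blend is a point $w$ of the probability simplex $\Delta\subset\mathbb R^M$. The basis vector $e_i$ is the $i$th estimator alone. Define

$$\hat\theta_w=\sum_iw_i\hat\theta_i,\quad \bar\theta_w=\mathbb E\hat\theta_w,\quad \mathrm{DEV}(w)=\Big|\sum_iw_i(\hat\theta_i-\bar\theta_i)\Big|,\quad B(w)=\sum_iw_iB(i),$$

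where the expectation holds $w$ fixed. Let $\ell(w)$ be the last index in the support of $w$. Then $|\bar\theta_w-\theta^*|\le B(w)\le B(\ell(w))$.

We ask only for confidence bounds that hold for one blend at a time.

**Assumption 1.** We know a positive semidefinite matrix $\Sigma$, numbers $\psi(\alpha)\ge0$ and vectors $c(\alpha)\in\mathbb R_+^M$, all nonrandom, with the following property. Let $\sigma(v)=\sqrt{v^\top\Sigma v}$ and

$$\mathrm{CNF}(v;\alpha)=\psi(\alpha)\sigma(v)+\langle c(\alpha),v\rangle.$$

Then $\mathbb P(\mathrm{DEV}(v)>\mathrm{CNF}(v;\alpha))\le\alpha$ for each fixed $v\in\Delta$ and $\alpha\in(0,1)$.

Chebyshev, sub-Gaussian and Bernstein bounds all have this form.

The assumption requires no knowledge of the dependence between the estimators. Given only marginal bounds $\mathbb P(\mathrm{DEV}(i)>d_i(x))\le x$, take $\psi=0$ and $c_i(\alpha)=\alpha^{-1}\int_0^\alpha d_i(x)\,dx$. Conditionally on any event of probability above $\alpha$, each $\mathrm{DEV}(i)$ has mean at most $c_i(\alpha)$. So $\{\mathrm{DEV}(v)>\langle c(\alpha),v\rangle\}$ cannot be such an event.

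**Earlier work.** Jeunen (2025) blends unbiased estimators. The finite-sample bound of Nie et al. (2024) assumes that the estimated weights converge to the optimal ones. The closest results concern independent data. Mazzetto & Upfal (2023) compete with the best averaging window under drift, up to a constant and an iterated logarithm. Chakraborty & Maity (2026) adapt to sources with ordered biases, up to a logarithmic factor, using prefix estimators. Cai & Low (2005) and Juditsky & Nemirovski (2018) estimate linear functionals over collections of convex classes, the latter with a union bound over the classes. Here each bias profile defines a class, so the number of classes is the obstacle.

## 3. Methods

**Widths and scales.** A *width function* is a map $W(v)=\|Av\|_2+\langle c,v\rangle$ on $\mathbb R_+^M$, where $A$ is a matrix and $c\in\mathbb R_+^M$. Let $w_{\le i}$ be $w$ with the coordinates after $i$ set to zero, and put

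$$\overline W(w)=\max_iW(w_{\le i}).$$

We always have $\overline W(e_i)=W(e_i)$. If $A^\top A$ has nonnegative entries, as it does for nonnegatively correlated estimators, then $\overline W=W$.

Let $g_i$ minimize $W$ over $\{v\in\Delta:\ell(v)\le i\}$, and let $s_i=W(g_i)$. For $\lambda\ge1$, form the *$\lambda$-skeleton* as follows. Keep $g_1$. For $i=2,\dots,M$, keep $g_i$ if $\lambda s_i$ is strictly less than the width of the last blend kept. By construction,

$$\text{for every } i,\text{ some kept } g \text{ has } \ell(g)\le i \text{ and } W(g)\le\lambda s_i.\tag{2}$$

The *number of scales* of $W$ is the size of its 2-skeleton. It is at most $M$, and at most $1+\log_2(s_1/s_M)$ if $s_M>0$. It does not change when $W$ is multiplied by a positive constant.

**The procedure.** The input is a finite set $\mathcal V\subset\Delta$ and half-widths $H(v)\ge0$.

1. List $\mathcal V$ as $v_1,\dots,v_n$ with $\ell(v_1)\le\dots\le\ell(v_n)$, and let $I_p=[\hat\theta_{v_p}-H(v_p),\ \hat\theta_{v_p}+H(v_p)]$.
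2. Find the largest $k$ for which $J=I_1\cap\dots\cap I_k$ is nonempty.
3. Output $\tilde\theta$, the point of $J$ nearest to $I_{k+1}$. If $k=n$, output the midpoint of $J$.

Intersecting confidence intervals is due to Goldenshluger & Nemirovski (1997) and also underlies SLOPE. Our contribution is the choice of $\mathcal V$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\delta,\epsilon\in(0,1)$. Put $L=\lceil7/\epsilon\rceil$ and $N=1+L(4L^2+1)^{L^4}$. Let $S$ be any positive integer such that*

$$W(v)=\mathrm{CNF}\Big(v;\frac{\delta}{2NS}\Big)+\mathrm{CNF}\Big(v;\frac\delta2\Big)$$

*has at most $S$ scales. From $W$ we can construct a set $\mathcal V$ of at most $NS$ blends such that the procedure with $H=\mathrm{CNF}(\cdot\,;\delta/(2NS))$ satisfies, with probability at least $1-\delta$,*

$$|\tilde\theta-\theta^*|\le(1+\epsilon)\min_{w\in\Delta}\big(B(w)+\overline W(w)\big).$$

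The choice $S=M$ is always allowed. If $c=0$, we can take $S$ to be the number of scales of $\sigma$. The widths need not be ordered.

Compared with (1), the constant on the bias falls from $3+\sqrt6$ to $1+\epsilon$. There are also two gains that no constant captures.

- **A stronger oracle.** Take $M$ independent Gaussian estimators of unit variance, the first half of them unbiased. With union-bound widths, (1) is of order $\sqrt{\log(M/\delta)}$. For fixed $\epsilon$, our bound is of order $\sqrt{\log(\delta^{-1}\log M)/M}$.
- **No union bound over the family.** Take arbitrarily dependent estimators with sub-Gaussian parameters $\sigma_1\ge\dots\ge\sigma_M>0$. The marginal construction in Section 2.2 replaces $M$ inside the logarithm by $O(N(1+\log_2(\sigma_1/\sigma_M)))$. Refining a hyperparameter grid therefore does not widen the intervals.

The proof uses two lemmas.

**Lemma 1.** *If $\mathrm{DEV}(v)\le H(v)$ for all $v\in\mathcal V$, then for every $v\in\mathcal V$,*

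$$|\tilde\theta-\theta^*|\le\max\big\{B(\ell(v)),\ B(v)+H(v)+\mathrm{DEV}(v)\big\}.$$

*Proof.* Let $v=v_p$. There are two cases.

1. If $p\le k$, then $\tilde\theta\in I_p$, and the triangle inequality gives the second term.
2. If $p>k$, assume by symmetry that $I_{k+1}$ lies to the right of $J$. Then $\tilde\theta$ is the right endpoint of some $I_q$ with $q\le k$. Each interval contains the mean of its blend, so $\bar\theta_{v_q}\le\tilde\theta\le\bar\theta_{v_{k+1}}$. Since $q<k+1\le p$, both means are within $B(\ell(v))$ of $\theta^*$. Hence so is $\tilde\theta$. ∎

**Lemma 2.** *Let $W$ be a width function with at most $S$ scales. There is a set $\mathcal V\subset\Delta$ of at most $NS$ blends, depending only on $W$ and $L$, with the following property. For every nonnegative nondecreasing profile $B$, some $v\in\mathcal V$ satisfies*

$$B(\ell(v))\le r\quad\text{and}\quad B(v)+W(v)\le\Big(1+\frac7L\Big)r,\qquad\text{where } r=\min_{w\in\Delta}\big(B(w)+\overline W(w)\big).$$

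Rounding the profile, as is done for ordered norms (Chakrabarty & Swamy, 2019), leaves $M^{O(1/\epsilon)}$ cases per scale, because it records where the profile jumps. We avoid recording any index. We build a nearly optimal blend in a bounded number of steps. Each step records a rounded value of a linear function and takes the *earliest* blend that attains it. Since $B$ is nondecreasing, this choice is safe for every profile.

The steps are those of online gradient descent (Zinkevich, 2003), used as in proofs of the approximate Carathéodory theorem (Mirrokni et al., 2017). Enumerating the runs of an online learner is an idea of Ben-David et al. (2009).

*Proof.* **Construction.** Write $W(v)=\|Av\|_2+\langle c,v\rangle$ and $T=L^4$. Given a radius $\rho>0$ and a code $(k_1,\dots,k_T)\in\{-2L^2,\dots,2L^2\}^T$, set $G=2L\rho$, $\eta=1/(G\sqrt T)$ and $h_1=0$. For $t=1,\dots,T$:

- Define the linear function $f_t(u)=\langle h_t,Au\rangle+\langle c,u\rangle$.
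- Among the blends $u$ with $W(u)\le G$ and $f_t(u)\le k_t\rho/L$, let $u_t$ have the smallest $\ell(u)$. Break ties by least Euclidean norm. If there is no such blend, discard the code.
- Let $h_{t+1}$ be the projection of $h_t+\eta Au_t$ onto the Euclidean unit ball.

The run outputs $T^{-1}\sum_tu_t$. Let $\mathcal V$ consist of the 2-skeleton and the outputs for all codes and all radii $\rho=mW(g)>0$, where $g$ is in the 2-skeleton and $m\in\{1,\dots,L\}$. Then $|\mathcal V|\le NS$.

Now fix $B$, and let $w$ attain $r$.

**Step 1: truncation.** Let $i$ be the last index with $B(i)\le r$, and let $F=\sum_{j\le i}w_j$. Since $B(w)\le r$, this index exists and $F>0$. Removing the coordinates after $i$ lowers the bias term by at least $(1-F)r$ and does not increase $\overline W$. Therefore

$$\sum_{j\le i}w_jB(j)+\overline W(w_{\le i})\le Fr.$$

So $w_{\le i}/F$ also attains $r$, and we may assume that $B(\ell(w))\le r$.

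**Step 2: the radius.** By (2), some $g$ in the 2-skeleton has $\ell(g)\le\ell(w)$ and $W(g)\le2W(w)\le2r$. If $W(g)\le r/L$, then $v=g$ proves the claim. Otherwise $1/2\le r/W(g)<L$. The radius $\rho=\lceil r/W(g)\rceil W(g)$ is then used in the construction, and $r\le\rho\le2r$.

**Step 3: slicing $w$.** For $x\in(0,1]$, let $Q(x)=\min\{i:w_1+\dots+w_i\ge x\}$. Put

$$p(a)=\int_0^ae_{Q(x)}\,dx,\qquad y_m=L\Big(p\big(\tfrac mL\big)-p\big(\tfrac{m-1}L\big)\Big),\quad m=1,\dots,L.$$

Each $y_m$ is a blend with $\ell(y_m)\le\ell(w)$, and the average of the $y_m$ is $w$.

Each $p(a)$ lies on a segment between $w_{\le i-1}$ and $w_{\le i}$ for some $i$, where $w_{\le0}=0$. By convexity, $W(p(a))\le\overline W(w)\le r$. The triangle inequality and $c\ge0$ then give

$$W(y_m)\le2Lr\le G.\tag{3}$$

For $m<L$, every index in the support of $y_{m+1}$ is at least $\ell(y_m)$, so $B(\ell(y_m))\le B(y_{m+1})$. Also $B(\ell(y_L))\le r$. Hence

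$$\frac1L\sum_{m=1}^LB(\ell(y_m))\le B(w)+\frac rL.\tag{4}$$

**Step 4: the code.** Suppose that $k_1,\dots,k_{t-1}$ have been chosen, so that $h_t$ is determined. Since $\|h_t\|_2\le1$, we have $|f_t|\le W$ on $\Delta$. By linearity, the average of $f_t(y_m)$ over $m$ is $f_t(w)\le\overline W(w)$. Together with (4), this shows that some $m$ satisfies

$$B(\ell(y_m))+f_t(y_m)\le r+\frac rL.$$

Choose $k_t=\lceil Lf_t(y_m)/\rho\rceil$. By (3), $|k_t|\le2L^2$ and $y_m$ is feasible at step $t$. So $u_t$ exists, and

$$\ell(u_t)\le\ell(y_m)\le\ell(w),\qquad f_t(u_t)\le f_t(y_m)+\frac\rho L.$$

Because $B(u_t)\le B(\ell(u_t))\le B(\ell(y_m))$, we obtain

$$B(u_t)+f_t(u_t)\le r+\frac{r+\rho}L.\tag{5}$$

**Step 5: averaging.** Let $v$ be the output of this code. For any $h$ in the unit ball, nonexpansiveness of the projection and $\|Au_t\|_2\le G$ give

$$\|h_{t+1}-h\|_2^2\le\|h_t-h\|_2^2-2\eta\langle h-h_t,Au_t\rangle+\eta^2G^2.$$

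Summing over $t$ yields

$$\sum_t\langle h-h_t,Au_t\rangle\le\frac1{2\eta}+\frac{\eta G^2T}2=G\sqrt T.$$

Maximize over $h$ and divide by $T$. Since $G/\sqrt T=2\rho/L$,

$$W(v)\le\frac1T\sum_tf_t(u_t)+\frac{2\rho}L.$$

With (5) and $\rho\le2r$, this gives $B(v)+W(v)\le r+(r+3\rho)/L\le(1+7/L)r$. Finally, $\ell(v)\le\ell(w)$, so $B(\ell(v))\le r$. ∎

*Proof of Theorem 1.* The function $W$ in the theorem is a width function. Take $\mathcal V$ from Lemma 2, and let $v$ be the blend that the lemma provides for the true profile. Both are nonrandom.

With probability at least $1-\delta/2$, we have $\mathrm{DEV}\le H$ on all of $\mathcal V$. With probability at least $1-\delta/2$, the single blend $v$ has $\mathrm{DEV}(v)\le\mathrm{CNF}(v;\delta/2)$. On the intersection of these events, Lemma 1 gives

$$|\tilde\theta-\theta^*|\le\max\{r,\ B(v)+W(v)\}\le(1+\epsilon)r.\qquad∎$$

In the sub-Gaussian case we can tune $\epsilon$. Define

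$$\zeta(S,\delta)=\sqrt{2\log(S/\delta)}+\sqrt{2\log(1/\delta)}.$$

**Corollary 1.1.** *Suppose that Assumption 1 holds with $c=0$ and $\psi(\alpha)=\sqrt{2\log(2/\alpha)}$. Let $\sigma$ have $S$ scales, let $\delta\le1/8$, and put $\Lambda=\log(S/\delta)$ and $\epsilon=(\Lambda^{-1}\log\Lambda)^{1/5}$. Then with probability at least $1-\delta$,*

$$|\tilde\theta-\theta^*|\le(1+C\epsilon)\min_{w\in\Delta}\big(B(w)+\zeta(S,\delta)\,\overline\sigma(w)\big),$$

*where $C$ is a universal constant. The leading factor tends to one as $S/\delta\to\infty$, uniformly in $M$, $\Sigma$ and $B$.*

*Proof.* We have $\log(4N)=O(\epsilon^{-4}\log\Lambda)=O(\epsilon\Lambda)$, so $\psi(\delta/(2NS))\le(1+O(\epsilon))\sqrt{2\Lambda}$. Also $\psi(\delta/2)\le\sqrt{2\log(1/\delta)}+2$, and $2=O(\epsilon\sqrt\Lambda)$. Thus $W\le(1+O(\epsilon))\zeta(S,\delta)\sigma$, and Theorem 1 applies. ∎

**Corollary 1.2.** *In Theorem 1, suppose that $\theta^*\in[0,R]$, and project $\tilde\theta$ onto $[0,R]$. Then*

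$$\mathbb E(\tilde\theta-\theta^*)^2\le(1+\epsilon)^2\min_{w\in\Delta}\big(B(w)+\overline W(w)\big)^2+R^2\delta.$$

*Proof.* Projection does not increase the error, and on the failure event the error is at most $R$. ∎

For fixed $\epsilon$, constructing $\mathcal V$ takes polynomially many second-order cone programs. However, $N$ is very large, so Theorem 1 is not meant for use at moderate $S/\delta$. The skeleton alone is a practical alternative. It takes $M$ convex programs and at most $M$ confidence bounds.

**Theorem 2.** *Let $H$ be a width function, possibly data-dependent, and run the procedure on its $\lambda$-skeleton. On the event that $\mathrm{DEV}\le H$ on the skeleton,*

$$|\tilde\theta-\theta^*|\le\frac1{1-e^{-1/(2\lambda)}}\min_{w\in\Delta}\big(B(w)+\overline H(w)\big).$$

For $\lambda=1$ the constant is below $2.55$. For $\lambda=2$, which needs only one confidence bound per scale, it is below $4.53$. Both are smaller than $3+\sqrt6\approx5.45$.

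Under the hypotheses of (1), the width $H(v)=\sum_iv_i\mathrm{CNF}(i)$ is valid for all blends at once. So Theorem 2 improves the bound (1) with no added assumption, although the output need not be one of the $\hat\theta_i$.

*Proof.* Fix $w\in\Delta$ and define $Q$ as in Step 3. For $x\in(0,1]$ and $i=Q(x)$, the vector $w_{\le i}$ has mass at least $x$. Normalizing it shows that $s_i\le\overline H(w)/x$. By (2) and Lemma 1,

$$|\tilde\theta-\theta^*|\le B(Q(x))+\frac{2\lambda\overline H(w)}x.$$

Integrate over $x\in[e^{-1/(2\lambda)},1]$. The first term contributes at most $\int_0^1B(Q(x))\,dx=B(w)$. The second contributes exactly $\overline H(w)$. ∎

## 4. Lower Bounds

In this section $\delta\le1/8$, and the vector of estimates has law $\mathcal N(\bar\theta,\Sigma)$. A procedure sees this vector and $\Sigma$, and it may be randomized. An *instance* is a pair $(\theta^*,\bar\theta)$. We write $\Phi$ for the standard normal distribution function.

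### 4.1. The constants

The multiplier $\zeta$ in Corollary 1.1 is optimal to first order, whatever constant is allowed on the bias. The slack $\epsilon$ is also necessary: a constant of exactly one on the bias makes the multiplier polynomial. The proofs use the second-moment method for sparse mixtures (see Baraud, 2002).

**Theorem 3.** *Fix $M\ge2$ and $K,z\ge0$. Let the estimators be independent with standard deviations $\sigma_i=\gamma^i$, so that $\sigma$ has $M$ scales when $\gamma\le1/2$. Suppose that, for arbitrarily small $\gamma>0$, some procedure satisfies*

$$|\tilde\theta-\theta^*|\le\min_{w\in\Delta}\big(KB(w)+z\sigma(w)\big)$$

*with probability at least $1-\delta$ on every instance. Then:*

1. *$z\ge\zeta(M,\delta)-C$, where $C$ is a universal constant.*
2. *If $K=1$ and $M$ is a perfect square, then $z\ge M^{1/4}/2$.*

*Proof.* Let $Y_i=\hat\theta_i/\sigma_i$.

**Part 1.** Fix $t>z$. Let $n=M-1$ and $E=\{\tilde\theta>z\sigma_M\}$. On the instance $(0,0)$, the vector $Y$ has law $P_0=\mathcal N(0,I)$, and the guarantee gives $P_0(E)\le\delta$.

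For $j\le n$, take $\theta^*=t\sigma_j$, with $\bar\theta_i=\theta^*$ for $i\le j$ and $\bar\theta_i=0$ for $i>j$. Here $B(j)=0$, so $\tilde\theta\ge(t-z)\sigma_j$ with probability at least $1-\delta$. For small $\gamma$ this implies $E$. The mean of $Y$ tends to $te_j$ as $\gamma\to0$. So for small $\gamma$, the laws $P_j=\mathcal N(te_j,I)$ all satisfy $P_j(E)\ge1-2\delta$.

Define $q\ge0$ by $\Phi(-q)=4\delta$, and let

$$X=\frac1n\sum_{j\le n}e^{tY_j-t^2/2}\,\mathbf 1\{Y_j\le t-q\}.$$

A change of measure gives $\mathbb E_0X=4\delta$ and $\mathbb E_0[X\mathbf 1_E]\ge2\delta$. By Cauchy–Schwarz, $2\delta\le4\delta^2+\sqrt{\delta\operatorname{Var}_0X}$. Therefore

$$\delta\le\operatorname{Var}_0X\le\frac{e^{t^2}\Phi(-t-q)}n\le\frac1n\exp\Big(\frac{(t-q)^2}2-q^2\Big).$$

So every $t>z$ satisfies $(t-q)^2\ge D$, where $D=2q^2+2\log(n\delta)$. If $D>0$, this forces $z\ge q+\sqrt D$.

Gaussian tail bounds give $q^2=2\log(1/\delta)-O(\log\log(1/\delta))$. Hence $D=2\log(M/\delta)-O(\log\log(1/\delta))$, and $q+\sqrt D\ge\zeta(M,\delta)-O(1)$ when $D>0$. If $D\le0$, then $M/\delta$ is bounded by a universal constant, and the claim follows from $z\ge0$.

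**Part 2.** Let $M=k^2$, and suppose that $z<\sqrt k/2$. Split the indices into $k$ blocks of size $k$. Let $U$ contain one uniform index from each block, chosen independently. Set

$$\mu_i=\max\{\sigma_j/2:\ j\in U,\ j\ge i\},$$

with $\mu_i=0$ if the set is empty. On the two instances $\pm(1,\mu)$ we have $B(i)=1-\mu_i$.

Let $Z=\sum_{j\in U}\sigma_j^{-1}$, and let $w_j=1/(Z\sigma_j)$ on $U$ and $w_j=0$ elsewhere. Then

$$B(w)+z\sigma(w)=1-\frac{k/2-z\sqrt k}Z<1.$$

So $\tilde\theta$ has the sign of $\theta^*$ with probability at least $7/8$. The two laws of $Y$, averaged over $U$, are thus at total variation distance at least $3/4$.

As $\gamma\to0$, these laws converge in total variation to the mixtures of $\mathcal N(\pm\frac12\mathbf 1_U,I)$. Let $U'$ be an independent copy of $U$. The $\chi^2$-divergence of either mixture from $\mathcal N(0,I)$ is

$$\mathbb Ee^{|U\cap U'|/4}-1=\Big(1+\frac{e^{1/4}-1}k\Big)^k-1<\frac13.$$

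Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two mixtures are at distance at most $1/\sqrt3<3/4$, a contradiction. ∎

### 4.2. The oracle

For many covariances, the best blend is essentially as good as any procedure that is told the profile. The argument is the two-point method of Donoho (1994).

**Proposition 1.** *Suppose that $\Sigma$ is invertible and that $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Fix a nonnegative nondecreasing profile $B$, and let $q=\Phi^{-1}(1-\delta)$. If a procedure has error at most $r'$ with probability at least $1-\delta$ on every instance with $\mathrm{BIAS}\le B$, then*

$$r'\ge r:=\min_{w\in\Delta}\big(B(w)+q\sigma(w)\big).$$

*Proof.* Let $P=\Sigma^{-1}$, so that $q\sigma(w)=\max\{\langle w,\mu\rangle:\mu^\top P\mu\le q^2\}$. By the minimax theorem, some $\mu$ in this ellipsoid has $B(i)+\mu_i\ge r$ for all $i$. We have

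$$\mu^\top P\mu=\sum_i\Big(\sum_jP_{ij}\Big)\mu_i^2+\sum_{i<j}(-P_{ij})(\mu_i-\mu_j)^2.$$

So projecting each $\mu_i$ onto $[0,r]$ keeps $\mu$ in the ellipsoid. After this projection, $|r-\mu_i|\le B(i)$.

For $t\in(0,1)$, the instances $\pm t(r,\mu)$ satisfy $\mathrm{BIAS}\le B$. Their total variation distance is at most $2\Phi(tq)-1<1-2\delta$. If $r'<tr$, the sign of $\tilde\theta$ would distinguish them with both error probabilities at most $\delta$, which is impossible. Let $t\to1$. ∎

The hypothesis covers independent estimators, positively equicorrelated estimators of equal variance, and nested estimators with $\Sigma_{ij}=\sigma^2_{\max(i,j)}$ and $\sigma_1>\dots>\sigma_M>0$. It makes $\Sigma$ the inverse of an M-matrix, so $\Sigma$ has nonnegative entries and $\overline\sigma=\sigma$.

Let $\delta\to0$ with $\log S=o(\log(1/\delta))$. For these covariances, Corollary 1.1 is then within a factor $2+o(1)$ of the best procedure that knows $B$, for every $B$. Part 1 of Theorem 3 shows that this factor 2 cannot be lowered in general.

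Finally, we can neither drop the bar in $\overline\sigma$ nor allow negative weights.

**Proposition 2.** *For every $K$ there is a $3\times3$ covariance for which no procedure has error at most $K\inf_w\big(\sum_i|w_i|B(i)+\sigma(w)\big)$ with probability at least $1-\delta$ on every instance. This holds if $w$ ranges over $\Delta$. It also holds, with a covariance that has nonnegative entries, if $w$ ranges over all vectors summing to one.*

*Proof.* Let $s\in\{-1,1\}$, $\eta\in(0,1)$, $a=(1,0,s/\eta)$ and $\Sigma=aa^\top$. Consider the instances

$$\big(0,\,(0,0,1-s/\eta)\big)\qquad\text{and}\qquad\big(1,\,(1,0,1)\big).$$

Their means differ by $a$, so their total variation distance is $2\Phi(1/2)-1<0.4$.

On the first instance, $w=e_2$ makes the bound zero, so $\tilde\theta=0$ with probability at least $7/8$. On the second, the error therefore equals 1 with probability above $\delta$.

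But on the second instance $B=(0,1,1)$. The vector $w=(1,0,-s\eta)/(1-s\eta)$ has $\sigma(w)=0$ and bias term at most $\eta/(1-\eta)$. So the bound is below 1 for small $\eta$. The choice $s=-1$ gives the first claim, and $s=1$ gives the second. ∎
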